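# On Optimal Cardinal Interpolation and the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function, real on the real line and bounded and analytic in a strip, is observed at the integers in white noise. B. Levit bounded the maximal mean squared error of the elliptic cardinal interpolant on the real line, and showed that it is minimax among linear interpolants once the noise exceeds an explicit level. A short proof of this theorem is given, with the same constants, for all strip widths and all noise levels. Both the bias and the variance are obtained from the maximum principle for harmonic functions. The proof also shows that Levit's upper bound is an equality.

**Keywords:** cardinal interpolation, Hardy classes, maximum principle, Jacobi elliptic functions, interference effect.

**Mathematics Subject Classification:** primary 62G08; secondary 30C80, 33E05, 41A05.

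## 1. INTRODUCTION

Recovery of a bounded analytic function from its exact values is a classical problem of *Optimal Recovery*. For finitely many nodes, the best linear method was constructed by Osipenko [4]. His book [5] treats countable sets of nodes as well. For equidistant nodes in a strip, the kernel of the optimal method is the ratio of an elliptic sine to a hyperbolic sine.

Levit studied optimal interpolants with noisy data and found the effect of *interference* [2]: the variance drops between the nodes, and this drop can absorb the whole squared bias. For the cardinal design, the effect is quantified by Theorem 4.2 of [3], the main result of that paper.

The proof in [3], the only one known to the present author, has three parts. The bias is estimated, following [5], by a conformal map onto the disk, boundary values of Hardy functions, the Poisson kernel, and a residue theorem for infinite Blaschke products. Theta functions then identify the relevant product. The variance is found by matching the Laurent expansions of two elliptic functions at a fourth order pole. Finally, the sign of a coefficient in the variance is settled by estimates of a series and of complete elliptic integrals.

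Below, all three parts are derived from one observation. *The kernel is a product of two factors; on the edges of the strip, the first has modulus one and the second is purely imaginary.* The maximum principle, applied to a real part, gives the bias. Applied to an imaginary part, it gives the variance. The required sign is then read off at a single boundary point. Besides elementary complex analysis, only the textbook properties of $\operatorname{sn}$ listed in Section 5 are used.

The interpolant and its bias bound are due to Osipenko. The variance formula, D-optimality, and the risk bounds are due to Levit. What is offered here is their proof, with two small refinements: equality in the upper bound, and the exact asymptotics of the critical noise level.

Some of the devices are classical. Lemma 2.1 is a case of the Phragmén–Lindelöf principle [6], and it does the work of the positive Poisson kernel in [5]. Factoring out the double zeros of one minus the variance function has a precedent in Fejér's identity for polynomial interpolation [1]. The lower bound is the usual comparison of two functions producing the same data.

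## 2. INTERPOLATION IN THE STRIP

### 2.1. The Model

Fix $\beta,Q>0$ and let $S_\beta=\{w\in\mathbb C:|\operatorname{Im}w|<\beta\}$. The *Hardy class* $F_\beta(Q)$ consists of the functions $f$ that are analytic in $S_\beta$, real on $\mathbb R$, and satisfy $|f|\le Q$ in $S_\beta$. The data are

$$y_j=f(j)+e_j,\qquad j\in\mathbb Z,$$

where the $e_j$ are real and uncorrelated, with mean $0$ and variance $\sigma^2\ge0$. Write $\mathbf y=\{y_j\}$ and $\mathbf f=\{f(j)\}$.

As in [3], $\mathcal I$ is the class of *linear interpolants* $I\mathbf y=\sum_jL_jy_j$ such that $L_j(i)=\delta_{ij}$, each $L_j$ is real on $\mathbb R$, and $\sum_jL_j$ converges locally uniformly in $S_\beta$. For real $x$,

$$\mathbf E(I\mathbf y(x)-f(x))^2=\sigma^2\sum_jL_j^2(x)+(I\mathbf f(x)-f(x))^2, \tag{2.1}$$

the error being regarded as infinite if a series involved diverges. The *maximal risk* of $I$ is

$$R(I)=\sup_{f\in F_\beta(Q)}\ \sup_{x\in\mathbb R}\ \mathbf E(I\mathbf y(x)-f(x))^2 .$$

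**Definition 2.1** (cf. [2], [3]). An interpolant $I$ is **(a)** *A-optimal* if it minimizes $R$ over $\mathcal I$ when $\sigma=0$; **(b)** *D-optimal* if $\sum_jL_j^2\le1$ on $\mathbb R$; **(c)** *R-optimal*, for a given $\sigma$, if $R(I)=\sigma^2$.

### 2.2. The Interpolant $I_\beta$

Choose the modulus $k\in(0,1)$ so that $\mathbf K'=4\beta\mathbf K$ (see Section 5), and put

$$\lambda=\frac{\pi}{2\beta},\qquad \mu=\frac{\lambda}{2\mathbf K},\qquad W(w)=\sqrt k\,\operatorname{sn}(2\mathbf Kw,k),\qquad T(w)=\frac{\mu}{\sqrt k\,\sinh\lambda w}.$$

By Section 5, $W$ is odd, real on $\mathbb R$, and analytic in the wider strip $S_{2\beta}$. Its zeros there are the integers, and they are simple. On $\mathbb R$, the values of $W^2$ fill $[0,k]$, and $W(1/2)=\sqrt k$. By (5.1),

$$W(w+1)=-W(w),\qquad W(w+2i\beta)=1/W(w). \tag{2.2}$$

The only pole of $T$ in $S_{2\beta}$ is a simple one at $0$. Hence the kernel $L=WT$ is even and analytic in $S_{2\beta}$, with $L(0)=1$ and $L(j)=0$ for integers $j\ne0$. The interpolant of [3], [5] is

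$$I_\beta\mathbf y(w)=\sum_jL(w-j)\,y_j=W(w)\sum_j(-1)^jy_j\,T(w-j). \tag{2.3}$$

Since $|\sinh w|\ge\sinh|\operatorname{Re}w|$, the terms $T(w-j)$ and $L(w-j)$ decay exponentially as $|j|\to\infty$, locally uniformly in $S_{2\beta}$. This shows that $I_\beta\in\mathcal I$ and ensures the convergence of all series below.

The observation mentioned in the Introduction is that, for real $x$,

$$|W(x\pm i\beta)|=1,\qquad T(x\pm i\beta)=\mp\frac{i\mu}{\sqrt k\,\cosh\lambda x}. \tag{2.4}$$

Indeed, the numbers $W(x\pm i\beta)$ are complex conjugates, and their product is $1$ by (2.2). The second relation holds because $\sinh(\lambda x\pm i\pi/2)=\pm i\cosh\lambda x$.

Being periodic, $|W|$ attains its maximum over the closure of $S_\beta$. By the maximum modulus principle it does so on an edge. Thus $|W|\le1$ in $S_\beta$, and $\pm QW\in F_\beta(Q)$.

### 2.3. The Maximum Principle

Let $V=\{w\in S_\beta:\operatorname{Re}w\in\mathbb Z+\frac12\}$ be the union of the vertical segments midway between the nodes.

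**Lemma 2.1.** *Let $u$ be a real harmonic function in $S_\beta$, bounded on $V$. If $\limsup_{w\to\zeta}|u(w)|\le M$ whenever $|\operatorname{Im}\zeta|=\beta$, then $|u|\le M$ in $S_\beta$.*

*Proof.* For $\varepsilon>0$, the two functions $\pm u(x+iy)-\varepsilon(x^2-y^2+\beta^2)$ are harmonic and do not exceed $|u|-\varepsilon x^2$. For all large integers $n$, their upper limits on the boundary of the rectangle $|x|<n+\frac12$, $|y|<\beta$ are therefore at most $M$. By the maximum principle, they are at most $M$ inside it. Let $n\to\infty$ and then $\varepsilon\to0$. □

## 3. A-OPTIMALITY OF $I_\beta$

**Proposition 3.1.** *For all $f\in F_\beta(Q)$ and $x\in\mathbb R$,*

$$|I_\beta\mathbf f(x)-f(x)|\le Q|W(x)|,$$

*with equality for $f=QW$.*

*Proof.* Since $f-I_\beta\mathbf f$ vanishes at the integers, the function

$$g(w)=\frac{f(w)-I_\beta\mathbf f(w)}{W(w)}=\frac{f(w)}{W(w)}-\sum_j(-1)^jf(j)\,T(w-j) \tag{3.1}$$

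is analytic in $S_\beta$. It is bounded on $V$, because $|f|\le Q$, while $1/|W(w)|$ and $\sum_j|T(w-j)|$ have period $1$ and are continuous on the closed segment $[\frac12-i\beta,\frac12+i\beta]$.

Let $w$ tend to a point of an edge. The values $f(j)$ are real, so by (2.4) the series in (3.1) tends to a purely imaginary number. Also, $|f/W|\le Q/|W|\to Q$. Lemma 2.1 now gives $|\operatorname{Re}g|\le Q$ in $S_\beta$. As $g$ is real on $\mathbb R$, the inequality follows. For $f=QW$ one has $I_\beta\mathbf f=0$, which gives equality. □

**Corollary 3.1.** *Let $r_0=Q\sqrt k$. For all $I\in\mathcal I$ and $\sigma\ge0$,*

$$R(I)\ge\max(\sigma^2,r_0^2). \tag{3.2}$$

*The interpolant $I_\beta$ is A-optimal, and its maximal error for exact data is $r_0$.*

*Proof.* At $x=0$ the error of $I$ is $e_0$, so $R(I)\ge\sigma^2$. The functions $\pm QW$ produce the same data, and they take the values $\pm r_0$ at $x=\frac12$. Since $(Y-r_0)^2+(Y+r_0)^2\ge2r_0^2$ for $Y=I\mathbf y(\frac12)$, the mean squared error is at least $r_0^2$ for one of them. This proves (3.2). When $\sigma=0$, Proposition 3.1 gives $R(I_\beta)=r_0^2$. □

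## 4. R-OPTIMALITY OF $I_\beta$

### 4.1. The Variance Function

For real $x$, the variance of $I_\beta\mathbf y(x)$ is $\sigma^2s(x)$, where

$$s(w)=\sum_jL^2(w-j)=W^2(w)\sum_jT^2(w-j).$$

The results of [3] are stated in terms of the constant

$$a_1=\frac{2k^2-1}{3}+\mu^2\Big(-\frac13+\sum_{j=1}^\infty\frac{2}{\sinh^2\lambda j}\Big). \tag{4.1}$$

**Theorem 4.1.** *In the closure of $S_\beta$,*

$$s=1-cW^2+W^4,\qquad\text{where}\quad c=k-a_1/k. \tag{4.2}$$

*Proof.* The function $s$ is analytic in $S_{2\beta}$, even, and $1$-periodic, and $s(0)=1$. So $1-s$ has a zero of order at least two at every integer. Therefore

$$v(w)=\frac{1-s(w)}{W^2(w)}+W^2(w)=W^2(w)+W^{-2}(w)-\sum_jT^2(w-j) \tag{4.3}$$

is analytic in $S_{2\beta}$. Being $1$-periodic, it is bounded in $S_\beta$. By (2.4), it is real on the edges of $S_\beta$. Lemma 2.1 with $M=0$ gives $\operatorname{Im}v=0$, so $v$ is constant.

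It remains to check that $v(0)=c$. Put $z=2\mathbf Kw$, so that $L(w)=\mu\operatorname{sn}z/\sinh\mu z$. By (5.2), as $z\to0$,

$$L^2(w)=1-\frac{1+k^2+\mu^2}{3}\,z^2+o(z^2),\qquad \sum_{j\ne0}L^2(w-j)=\mu^2z^2\sum_{j=1}^\infty\frac{2}{\sinh^2\lambda j}+o(z^2).$$

Adding these gives $1-s(w)=(k^2-a_1)z^2+o(z^2)$. Since $W^2(w)=kz^2+o(z^2)$, one gets $v(0)=c$. □

With $\operatorname{cn}^2=1-\operatorname{sn}^2$, formula (4.2) reads $s=1+(a_1-k^2\operatorname{cn}^2z)\operatorname{sn}^2z$, and it extends to $\mathbb C$ by meromorphic continuation. This is Theorem 4.1 of [3].

### 4.2. D-Optimality

**Proposition 4.1.** *For every $\beta>0$, one has $c>2$ and $a_1<0$, and $I_\beta$ is D-optimal.*

*Proof.* Let $\zeta=\frac12+i\beta$. Since $W$ is odd, (2.2) gives $\overline{W(\zeta)}=W(1-\zeta)=W(\zeta)$. Thus $W(\zeta)$ is real, and $W^2(\zeta)=1$ by (2.4). Evaluating (4.3) at $\zeta$ yields

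$$c=2+\frac{\mu^2}{k}\sum_{j\in\mathbb Z}\frac1{\cosh^2\lambda(j-\frac12)}>2. \tag{4.4}$$

Hence $a_1=-k(c-k)<0$, and $s\le(1-W^2)^2\le1$ on $\mathbb R$. □

### 4.3. R-Optimality

As in [3], define the critical noise level by $\sigma_0^2=-Q^2k/a_1$. It is positive by Proposition 4.1. Write $x_+=\max(x,0)$. The following is Theorem 4.2 of [3], with its last inequality replaced by an equality.

**Theorem 4.2.** *For all $\beta,Q>0$ and $\sigma^2\ge0$,*

$$\max(\sigma^2,r_0^2)\ \le\ \inf_{I\in\mathcal I}R(I)\ \le\ R(I_\beta)\ =\ \sigma^2+\frac{r_0^2}{\sigma_0^2}\,(\sigma_0^2-\sigma^2)_+ .$$

*Proof.* The first inequality is (3.2), and the second holds since $I_\beta\in\mathcal I$. For real $x$, let $t=W^2(x)$. By (2.1), Proposition 3.1, and (4.2),

$$\sup_{f\in F_\beta(Q)}\mathbf E(I_\beta\mathbf y(x)-f(x))^2=\sigma^2(1-ct+t^2)+Q^2t .$$

The right side is convex in $t$, and $t$ ranges over $[0,k]$. So the maximum is attained at $t=0$ or $t=k$. Since $k^2-ck=a_1$,

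$$R(I_\beta)=\max\{\sigma^2,\ \sigma^2(1+a_1)+r_0^2\}=\sigma^2+(r_0^2+a_1\sigma^2)_+ .$$

Substituting $a_1=-r_0^2/\sigma_0^2$ completes the proof. □

**Corollary 4.1.** *The interpolant $I_\beta$ is R-optimal if and only if $\sigma^2\ge\sigma_0^2$. In that case it minimizes $R$ over $\mathcal I$.*

**Remark 4.1** (Wide strips). By (4.4),

$$-a_1=k(2-k)+\mu^2\sum_{j\in\mathbb Z}\frac1{\cosh^2\lambda(j-\frac12)} .$$

The function $\cosh^{-2}\lambda x$ is bounded by $1$ and monotone on each half-line. So the sum differs by $O(1)$ from the integral of this function over $\mathbb R$, which is $4\beta/\pi$. As $\beta\to\infty$, (5.3) with $q=e^{-4\pi\beta}$ gives $k=4e^{-2\pi\beta}(1+O(q))$ and $\mu=(1+O(q))/(2\beta)$. Therefore

$$a_1=-\frac1{\pi\beta}+O(\beta^{-2}),\qquad \sigma_0^2=4\pi\beta\,Q^2e^{-2\pi\beta}\big(1+O(\beta^{-1})\big).$$

The first relation sharpens the bound $a_1\le-1/(2\sqrt6\,\beta)+O(\beta^{-2})$ of [3], Lemma 4.1(b). In comparing the second with [3], Remark 4.1, note that the constant $2\sqrt6$ printed there omits the factor $4$ in the asymptotics of $k$ and should read $8\sqrt6$.

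**Remark 4.2** (Other step sizes). For the nodes $jh$, $h>0$, the substitution $w\mapsto hw$ shows that the results hold for the rescaled interpolant, with $\beta$ replaced by $\beta/h$ in all constants.

## 5. APPENDIX

The following standard facts can be found in [7], Chs. XXI–XXII. For $0<k<1$, let

$$\mathbf K=\mathbf K(k)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}},\qquad \mathbf K'=\mathbf K\big(\sqrt{1-k^2}\big).$$

As $k$ increases from $0$ to $1$, the ratio $\mathbf K'/\mathbf K$ decreases continuously and strictly from $\infty$ to $0$.

The function $\operatorname{sn}z=\operatorname{sn}(z,k)$ is odd and meromorphic in $\mathbb C$. It maps $\mathbb R$ onto $[-1,1]$, and $\operatorname{sn}\mathbf K=1$. Its zeros are the points $2m\mathbf K+2ni\mathbf K'$ and its poles are the points $2m\mathbf K+(2n+1)i\mathbf K'$, $m,n\in\mathbb Z$; all are simple. Moreover,

$$\operatorname{sn}(z+2\mathbf K)=-\operatorname{sn}z,\qquad \operatorname{sn}(z+i\mathbf K')=\frac1{k\operatorname{sn}z}, \tag{5.1}$$

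$$\operatorname{sn}z=z-\frac{1+k^2}{6}z^3+O(z^5),\qquad z\to0. \tag{5.2}$$

The last two relations are needed only in Remark 4.1. As $q=\exp(-\pi\mathbf K'/\mathbf K)\to0$,

$$k=4\sqrt q\,(1+O(q)),\qquad \mathbf K=\frac\pi2\,(1+O(q)). \tag{5.3}$$

## REFERENCES

1. L. Fejér, "Bestimmung derjenigen Abszissen eines Intervalles, für welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein möglichst kleines Maximum besitzt", Ann. Scuola Norm. Sup. Pisa (2) **1**, 263–276 (1932).
2. B. Levit, "Optimal Methods of Interpolation in Nonparametric Regression", Math. Meth. Statist. **25**, 235–261 (2016).
3. B. Levit, "On Optimal Cardinal Interpolation", Math. Meth. Statist. **27**, 245–267 (2018).
4. K. Yu. Osipenko, "Best Approximation of Analytic Functions from Information about Their Values at a Finite Number of Points", Mat. Zametki **19** (1), 29–40 (1976).
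5. K. Yu. Osipenko, *Optimal Recovery of Analytic Functions* (Nova Science Publ., New York, 2000).
6. E. Phragmén and E. Lindelöf, "Sur une extension d'un principe classique de l'analyse et sur quelques propriétés des fonctions monogènes dans le voisinage d'un point singulier", Acta Math. **31**, 381–406 (1908).
7. E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis* (Cambridge Univ. Press, Cambridge, 1927), 4th ed.
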